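# The Supervisory Stepsize Rule for Consensus Optimization Competes with the Best Stepsizes in Hindsight

Claude

*Autonomous unpublished manuscript*

We study the supervisory stepsize rule of Kusunoki, Hayashi, Hatanaka and Tatsumi when the states of the agents are disturbed. We ask how much better a supervisor could do if it knew all disturbances in advance. The objective functions are smooth and convex with a strongly convex mean, and errors are measured both before and after each gradient step. For fixed objective functions and a scale factor below an explicit threshold, we prove that the $\ell_p$ error of the rule, $2\le p\le\infty$, is within a constant factor of that of the best real stepsize sequence chosen in hindsight. This holds for every disturbance sequence and every horizon. For $p<2$ no causal rule has such a guarantee, and for $p=2$ no schedule fixed in advance has one. Moreover, any function of the current gradients that has the guarantee for some finite $p$ agrees in magnitude with the supervisory rule up to constant factors.

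## 1. Introduction

Consensus optimization algorithms minimize a sum of functions by alternating averaging among neighboring agents with local gradient steps [2,3]. In applications, the exchanged states are corrupted by noise and the optimal solution may move. Long stepsizes remove the effect of such disturbances quickly, but they also pull the agents apart. The best compromise depends on the disturbances, which are unknown in advance.

Kusunoki et al. [1] proposed that a supervisor broadcast a stepsize proportional to an agreement degree of the gradients. One of their motivations was that scheduled stepsizes cannot react to disturbances. Their analysis, however, treats only the undisturbed algorithm, under two assumptions on its trajectory. In this paper we ask the following question: *how much does their rule lose against a supervisor that knows all future disturbances?*

Existing guarantees for this algorithm concern a class of disturbances rather than an individual sequence. Yuan, Xu and Ling [4] bound the tracking error of a constant stepsize $s$ by $O(\nu/s+sG)$. Here $\nu$ bounds the drift of the optimum, and $G$ bounds the local gradients at the optimum. Random drift is treated in [5], and dynamic regret in [6]. Obtaining the best order from such bounds requires a stepsize tuned to the size and type of the disturbance. Worst-case tracking bounds for centralized methods are given in [7], and recent adaptive decentralized methods [8,9] adapt to curvature. To our knowledge, no stepsize rule for this algorithm has been shown to compete with the best time-varying stepsizes on each instance.

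We obtain the following results for smooth convex objective functions with a strongly convex mean. The error of an iteration is the larger of the errors before and after its gradient step.

- If the scale factor is below an explicit threshold, the $\ell_p$ error of the rule over $T$ iterations is at most $C\Gamma_p$ times the optimum in hindsight (Theorem 1). Here $\Gamma_p=\theta^{1/p}$ for $p\ge2$ and $\Gamma_p=\theta^{1/2}T^{1/p-1/2}$ for $1\le p<2$. The number $\theta$ measures how much the heterogeneity of the agents varies over time, and it equals $1$ for fixed objective functions. The constant $C$ is independent of the disturbances and of $T$.
- For $\theta\le T$, no causal rule improves the order of $\Gamma_p$, even with randomization (Theorem 2). For $p=2$, every schedule fixed in advance loses a factor of order at least $T^{1/4}$ (Proposition 1).
- If a function of the current gradients has a bounded ratio for some finite $p$, its magnitude is within constant factors of the agreement degree (Theorem 3).

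Thus one rule inherits the guarantees of all stepsize choices at once, up to the factor $C\Gamma_p$. We remark that the comparison is among stepsizes for the same algorithm. We do not compare with algorithms that have auxiliary states, such as gradient tracking.

Comparison with an offline optimum is the viewpoint of competitive analysis [10], which has also been applied to linear control [11]. Our potential function depends on the distance between the online and offline trajectories. This idea is familiar from that literature, in particular from online balanced descent [12], where a player chooses its next point freely. Here the supervisor chooses only one scalar. The inverse square of the agreement degree is, up to normalization, the gradient diversity of [13], which [14] uses to lengthen stochastic gradient steps.

Section 2 formulates the problem. Section 3 prepares estimates for the agreement degree and the Perron-matrix update. Section 4 proves the upper bound, and Section 5 proves the lower bounds. Section 6 concludes the paper.

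## 2. Disturbed Consensus Optimization and Supervisory Stepsize Rule

### 2.1 Optimization Problem and Consensus Algorithm

There are $n\ge2$ agents with states in $\mathbb R^m$. For a stacked vector $z=(z_1,\dots,z_n)$, we write

$$\|z\|^2=\frac1n\sum_{i=1}^n\|z_i\|^2,\qquad \bar z=\frac1n\sum_{i=1}^n z_i,\qquad z^\perp=z-\bar z .$$

We identify $w\in\mathbb R^m$ with $(w,\dots,w)$, which has the same norm. Then $\|z\|^2=\|\bar z\|^2+\|z^\perp\|^2$.

Communication is described by a symmetric matrix $P$ with unit row sums, acting on the agent index. We assume that for some $\rho\in(0,1]$,

$$\|Pz^\perp\|\le(1-\rho)\|z^\perp\|\quad\text{for all }z. \tag{1}$$

This covers the Perron matrix $I-rL$ of a connected graph with Laplacian $L$, whenever $0<r<2/\lambda_{\max}(L)$.

At iteration $k$, agent $i$ has a convex function $f_i^k$ with $\Lambda$-Lipschitz gradient. The mean $f^k=\frac1n\sum_i f_i^k$ is $\sigma$-strongly convex, and $x_k^*$ is its minimizer. We put $\kappa=\Lambda/\sigma$ and $\nabla F^k(z)=(\nabla f_i^k(z_i))_{i=1}^n$. The *heterogeneity* is $G_k=\|\nabla F^k(x_k^*)\|$.

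Given $x^0$ and arbitrary stacked disturbances $d^k$, the algorithm is

$$\hat x^k=Px^k+d^k,\qquad g^k=\nabla F^k(\hat x^k),\qquad x^{k+1}=\hat x^k-s_kg^k, \tag{2}$$

for $k=0,\dots,T-1$. Its error is

$$e_k=\max\{\|\hat x^k-x_k^*\|,\ \|x^{k+1}-x_k^*\|\}.$$

For a sequence indexed by $0,\dots,T-1$, the symbol $\|\cdot\|_p$ denotes the usual $\ell_p$ norm.

An *instance* consists of $T$, $x^0$, the functions and the disturbances. We define $\mathrm{OPT}_p$ as the infimum of $\|e\|_p$ over all stepsize sequences in $\mathbb R^T$ for that instance. These stepsizes may be negative or arbitrarily long.

Let $\theta\ge1$ satisfy $\max_kG_k\le\theta\min_kG_k$. If the functions are fixed, or are all translated by a common moving vector, we can take $\theta=1$. We define

$$\Gamma_p=\begin{cases}\theta^{1/2}\,T^{1/p-1/2}, & 1\le p<2,\\ \theta^{1/p}, & 2\le p<\infty,\\ 1, & p=\infty.\end{cases}$$

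For $p=\infty$, the existence of a finite $\theta$ is not required.

### 2.2 Supervisory Stepsize Rule

The agreement degree of a stacked vector $g$ is

$$\beta(g)=\|\bar g\|/\|g\|\in[0,1],\qquad \beta(0)=0 .$$

The rule of [1] is $s_k=\alpha\beta(g^k)$. We allow the supervisor to compute it only approximately. Throughout Sections 3 and 4, we assume

$$\underline\alpha\,\beta(g^k)\le s_k\le\alpha\,\beta(g^k),\qquad 0<\underline\alpha\le\alpha\le\frac{\rho\sigma}{5\Lambda^2}. \tag{3}$$

The original rule is the case $\underline\alpha=\alpha$. Note that $\alpha\Lambda\le\rho/(5\kappa)$. We use neither of the trajectory assumptions of [1].

The analysis rests on an identity valid for every real $t$:

$$\|t\bar g\|=\beta(g)\,\|tg\|. \tag{4}$$

The left-hand side is the displacement of the average, and $\|tg\|$ is the displacement of the agents. Hence the agreement degree is the efficiency of a gradient step, whichever stepsize is used. Near the optimum of a heterogeneous problem this efficiency is low, and knowledge of the future cannot improve it.

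## 3. Properties of the Agreement Degree and the Perron-matrix Update

We first recall two standard facts.

**[Lemma 1]** Let $\varphi$ be convex with $\Lambda$-Lipschitz gradient. Then [15, Theorem 2.1.5]

$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le\Lambda\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle .$$

If $\varphi$ is also $\sigma$-strongly convex and $0\le s\le1/\Lambda$, then $x\mapsto x-s\nabla\varphi(x)$ is $(1-s\sigma)$-Lipschitz [1, Lemma 1].

Let $H_k=G_k/\sqrt{\sigma\Lambda}$. For $a>0$ we define

$$\chi_k(a)=\frac{a}{a+H_k},\qquad h_k(a)=a\chi_k(a),$$

and we set $\chi_k(0)=h_k(0)=0$. Both functions are nondecreasing. The next lemma shows that $\chi_k$ describes the agreement degree.

**[Lemma 2]** Let $g=\nabla F^k(z)$.

(a) If $\|z-x_k^*\|\le a$, then $\|\bar g\|\le\Lambda a$ and $\beta(g)\le3\chi_k(\sqrt\kappa\,a)$.

(b) If $w\in\mathbb R^m$ and $\|z-x_k^*-w\|\le\frac3{4\kappa}\|w\|$, then $\beta(g)\ge\chi_k(\|w\|)/(8\sqrt\kappa)$.

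(Proof) Let $g^*=\nabla F^k(x_k^*)$. Its average is zero and its norm is $G_k$.

(a) We have $\|g-g^*\|\le\Lambda a$. Hence $\|\bar g\|\le\Lambda a$ and $G_k\le\|g\|+\Lambda a$. The case $a=0$ is immediate. Otherwise,

$$\beta(g)(G_k+\Lambda a)\le\|\bar g\|+2\Lambda a\le3\Lambda a ,$$

and $\Lambda a/(G_k+\Lambda a)=\chi_k(\sqrt\kappa\,a)$.

(b) We may assume $w\ne0$. Put $g'=\nabla F^k(x_k^*+w)$ and $\gamma=\|\bar g'\|$. Strong convexity gives $\gamma\ge\sigma\|w\|$. Applying Lemma 1 to each $f_i^k$ and averaging, we obtain

$$\|g'-g^*\|^2\le\Lambda\langle\bar g',w\rangle\le\kappa\gamma^2 .$$

Moreover, $\|g-g'\|\le\frac34\sigma\|w\|\le\frac34\gamma$. Thus $\|\bar g\|\ge\gamma/4$ and $\|g\|\le2(G_k+\sqrt\kappa\,\gamma)$. Therefore

$$\beta(g)\ge\frac{\gamma}{8(G_k+\sqrt\kappa\,\gamma)}\ge\frac{\sigma\|w\|}{8(G_k+\sqrt\kappa\,\sigma\|w\|)}=\frac{\chi_k(\|w\|)}{8\sqrt\kappa}.\qquad\square$$

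We now fix an arbitrary real sequence $\{t_k\}$, called the *comparator*. Let $y^k$, $\hat y^k$, $\tilde g^k$ and $c_k$ be its states, gradients and errors in (2) on the same instance. Since $t_k\tilde g^k=\hat y^k-y^{k+1}$, we have

$$\|t_k\tilde g^k\|\le2c_k. \tag{5}$$

The difference $\Delta^k=x^k-y^k$ satisfies

$$\Delta^0=0,\qquad \Delta^{k+1}=P\Delta^k-s_kg^k+t_k\tilde g^k, \tag{6}$$

in which the disturbances have cancelled. We define

$$D_k=\|\bar\Delta^k\|,\qquad Z_k=\|(\Delta^k)^\perp\|,\qquad W_k=\max\Big\{Z_k-\frac{D_k}{2\kappa},\,0\Big\},\qquad u_k=W_k+c_k .$$

Since $\hat x^k=\hat y^k+P\Delta^k$, we have

$$\|\hat x^k-x_k^*-\bar\Delta^k\|\le c_k+Z_k\le\frac{D_k}{2\kappa}+u_k,\qquad \|\hat x^k-x_k^*\|\le\frac32D_k+u_k. \tag{7}$$

By (3) and Lemma 2(a),

$$\|s_kg^k\|\le\alpha\|\bar g^k\|\le\alpha\Lambda\Big(\frac32D_k+u_k\Big). \tag{8}$$

The following lemma shows that the Perron-matrix update keeps $u_k$ comparable with the errors of the comparator.

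**[Lemma 3]** For $1\le p\le\infty$, we have $\|u\|_p\le(6/\rho)\|c\|_p$.

(Proof) Let $M_k=\alpha\Lambda(\frac32D_k+u_k)+2c_k$. By (1), (5), (6) and (8),

$$Z_{k+1}\le(1-\rho)Z_k+M_k,\qquad D_{k+1}\ge D_k-M_k .$$

Hence

$$Z_{k+1}-\frac{D_{k+1}}{2\kappa}\le(1-\rho)W_k-\frac{\rho D_k}{2\kappa}+\frac32M_k .$$

Condition (3) gives $\frac94\alpha\Lambda\le\rho/(2\kappa)$ and $\frac32\alpha\Lambda\le0.3\rho$. Therefore

$$W_{k+1}\le(1-0.7\rho)W_k+3.3c_k .$$

Since $W_0=0$, the triangle inequality gives $0.7\rho\|W\|_p\le3.3\|c\|_p$. Thus $\|W\|_p\le(5/\rho)\|c\|_p$, and the claim follows. $\square$

## 4. Competitive Analysis for the Supervisory Stepsize Rule

It remains to bound $D_k$. We put

$$q=\frac{\underline\alpha\sigma}{64\sqrt\kappa}\le\frac{\rho}{320},\qquad v_k=\frac{3\alpha\Lambda u_k+6c_k}{q}.$$

These definitions and Lemma 3 imply

$$v_k\ge4\kappa^{3/2}u_k,\qquad v_k\ge\sqrt\kappa\,c_k,\qquad \|v\|_p\le\frac{10}{q}\|c\|_p. \tag{9}$$

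The next lemma is the main step. The same function $h_k$ governs both how fast the rule approaches the comparator and how fast the comparator can escape.

**[Lemma 4]** We have

$$D_{k+1}\le\begin{cases}D_k-q\,h_k(D_k), & D_k\ge v_k,\\ D_k+q\,h_k(v_k), & D_k<v_k.\end{cases}$$

(Proof) By (4), (5), Lemma 2(a) and (9), the average of $t_k\tilde g^k$ has norm at most $6c_k\chi_k(v_k)$. By (7),

$$\|\bar g^k-\nabla f^k(x_k^*+\bar\Delta^k)\|\le\frac\sigma2D_k+\Lambda u_k .$$

We take the average in (6) and apply Lemma 1 to $f^k$ at the points $x_k^*+\bar\Delta^k$ and $x_k^*$. This yields

$$D_{k+1}\le D_k-s_k\Big(\frac\sigma2D_k-\Lambda u_k\Big)+6c_k\chi_k(v_k). \tag{10}$$

First, suppose $D_k\ge v_k$. Then $u_k\le D_k/(4\kappa)$ by (9). In view of (7), Lemma 2(b) applies with $w=\bar\Delta^k$. Hence

$$s_k\Big(\frac\sigma2D_k-\Lambda u_k\Big)\ge\frac{\underline\alpha\,\chi_k(D_k)}{8\sqrt\kappa}\cdot\frac{\sigma D_k}4=2q\,h_k(D_k).$$

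The last term of (10) is at most $q\,h_k(v_k)\le q\,h_k(D_k)$. This proves the first case.

Next, suppose $D_k<v_k$. If $D_k\ge2\kappa u_k$, the middle term of (10) is nonpositive. Otherwise, (7) gives $\|\hat x^k-x_k^*\|\le4\kappa u_k$, and Lemma 2(a) with (9) gives $s_k\le3\alpha\chi_k(v_k)$. In both situations,

$$D_{k+1}\le D_k+(3\alpha\Lambda u_k+6c_k)\chi_k(v_k)=D_k+q\,h_k(v_k).\qquad\square$$

We now prove the main result.

**[Theorem 1]** Under the settings of Section 2.1 and condition (3), every instance and every $p\in[1,\infty]$ satisfy

$$\|e\|_p\le\frac{1800\sqrt\kappa}{\underline\alpha\,\sigma}\;\Gamma_p\;\mathrm{OPT}_p .$$

(Proof) We first show that

$$\|D\|_p\le\tfrac32\Gamma_p\|v\|_p\qquad(2\le p\le\infty). \tag{11}$$

Lemma 4 and $h_k(a)\le a$ give $D_{k+1}\le\max\{D_k,(1+q)v_k\}$. Since $D_0=0$, this proves (11) for $p=\infty$.

Let $2\le p<\infty$ and $H=\min_kH_k$, so that $H\le H_k\le\theta H$. We use the potential function

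$$\Phi(a)=\frac{a^p}{p}+\theta H\frac{a^{p-1}}{p-1},\qquad \Phi'(a)=a^{p-2}(a+\theta H).$$

It is increasing and convex on $[0,\infty)$, and

$$a^p\le h_k(a)\Phi'(a)\le\theta a^p .$$

If $D_k\ge v_k$, then $D_k-q\,h_k(D_k)\ge(1-q)D_k$. By Lemma 4,

$$\Phi(D_{k+1})-\Phi(D_k)\le-q\,h_k(D_k)\,\Phi'((1-q)D_k)\le-q(1-q)^{p-1}D_k^p .$$

If $D_k<v_k$, then $D_k+q\,h_k(v_k)\le(1+q)v_k$, and hence

$$\Phi(D_{k+1})-\Phi(D_k)\le q\,h_k(v_k)\,\Phi'((1+q)v_k)\le q(1+q)^{p-1}\theta v_k^p .$$

In the second case we also have $D_k^p\le v_k^p$. Therefore, in both cases,

$$\Phi(D_{k+1})-\Phi(D_k)\le-q(1-q)^{p-1}D_k^p+2q(1+q)^{p-1}\theta v_k^p .$$

We sum over $k$, using $\Phi(D_0)=0$ and $\Phi(D_T)\ge0$. The result is

$$\|D\|_p\le(2\theta)^{1/p}\,\frac{1+q}{1-q}\,\|v\|_p ,$$

which implies (11) because $q\le1/320$.

Next, (7), (8) and $\alpha\Lambda\le1/5$ give $e_k\le\frac65(\frac32D_k+u_k)$. By (9), (11) and Lemma 3,

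$$\|e\|_p\le\Big(\frac{27\Gamma_p}{q}+\frac{36}{5\rho}\Big)\|c\|_p\le\frac{28\Gamma_p}{q}\|c\|_p .$$

Since $28\cdot64\le1800$ and the comparator is arbitrary, the theorem holds for $p\ge2$.

For $p<2$, we combine the case $p=2$ with $\|e\|_p\le T^{1/p-1/2}\|e\|_2$ and $\|c\|_2\le\|c\|_p$. $\square$

The rule depends on neither $p$ nor $T$, so all these bounds hold along a single run. For fixed functions, we have $\|\hat y^k-x^*\|\le\|y^k-x^*\|+\|d^k\|$. Hence, if the comparator is charged only for its states $y^0,\dots,y^T$, the bound persists with an additional term proportional to the $\ell_p$ norm of the disturbances.

The following corollary illustrates how the rule inherits the performance of differently tuned stepsizes.

**[Corollary 1]** Let $s_k=\alpha\beta(g^k)$ satisfy (3), and let $x^0=x_0^*$ and $G_k\le G$. There is a constant $C$, depending only on $\sigma,\Lambda,\rho,\alpha$, with the following properties.

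(a) If $\|d^0\|\le\nu$ and $\|d^k\|+\|x_k^*-x_{k-1}^*\|\le\nu$ for $k\ge1$, then $\|e\|_\infty\le C(\nu+\sqrt{G\nu})$.

(b) If the functions are fixed and $\{d^k\}$ is a martingale difference sequence with $\mathbb E\|d^k\|^2\le\nu^2$, then $(\mathbb E\|e\|_2^2/T)^{1/2}\le C(\nu+(G\nu^2)^{1/3})$.

(Proof) We may assume $\nu>0$. Take the comparator $t_k\equiv t\in(0,\alpha]$. Let $\zeta_k$ and $\delta_k$ be the norms of the average and the disagreement part of $\hat y^k-x_k^*$. Then $\|\tilde g^k\|\le G+\Lambda(\zeta_k+\delta_k)$. The corresponding norms for $Py^{k+1}-x_k^*$ are at most

$$(1-t\sigma)\zeta_k+t\sigma\kappa\delta_k\qquad\text{and}\qquad(1-\rho)\delta_k+t\|\tilde g^k\| .$$

Let $\zeta$ and $\delta$ be the maxima of $\zeta_k$ and $\delta_k$ over $k$. In (b), we take the maxima of their root mean squares.

In (a), we obtain $\zeta\le\kappa\delta+\nu/(t\sigma)$. In (b), the martingale property and convexity of the square give

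$$\zeta^2\le(1-t\sigma)\zeta^2+t\sigma\kappa^2\delta^2+\nu^2,$$

so $\zeta\le\kappa\delta+\nu/\sqrt{t\sigma}$. In both cases, (3) gives

$$\delta\le\frac{tG+\nu}{\rho}+\frac{\zeta+\delta}{5\kappa}.$$

We solve these inequalities and use $c_k\le\zeta_k+\delta_k+t\|\tilde g^k\|$. In (a), $c_k=O(tG+\nu/t)$. In (b), $(\mathbb Ec_k^2)^{1/2}=O(tG+\nu/\sqrt t)$.

Choose $t=\min\{\alpha,(\nu/G)^{1/2}\}$ in (a) and $t=\min\{\alpha,(\nu/G)^{2/3}\}$ in (b), with $t=\alpha$ if $G=0$. Theorem 1 with $p=\infty$ and with $p=2$, respectively, completes the proof. $\square$

Part (a) has the order in $\nu$ and $G$ that the bound of [4] attains after its stepsize is tuned to these quantities. The supervisory rule is told neither $\nu$, nor $G$, nor which of the two disturbance models applies.

## 5. Comparison with Other Stepsize Rules

### 5.1 Test Problems

Except in Proposition 2, we use the functions

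$$f_i^k(x)=\tfrac12\|x\|^2+\langle b_i^k,x\rangle,\qquad \bar b^k=0. \tag{12}$$

Here $\sigma=\Lambda=1$, $x_k^*=0$, $\nabla F^k(z)=z+b^k$ and $G_k=\|b^k\|$. Other curvatures are obtained by rescaling. For arbitrary real stepsizes, the average $\xi_k$ of $\hat x^k$ obeys

$$\xi_{k+1}=(1-s_k)\xi_k+\bar d^{k+1},\qquad e_k\ge\|\xi_k\|. \tag{13}$$

Since $|s_k|(G_k-e_k)\le\|s_kg^k\|\le2e_k$, we also have

$$e_k\ge\frac{G_k}{4}\min\{|s_k|,2\}. \tag{14}$$

Finally, suppose that a comparator starts at consensus, and that $0\le t_k\le t\le1$, $G_k\le G$ and $\|(d^k)^\perp\|\le\omega$. Induction using (1) shows that

$$\|(\hat y^k)^\perp\|,\ \|(y^{k+1})^\perp\|\le(tG+\omega)/\rho. \tag{15}$$

In Section 5.2, we take $m=1$ and $x^0=0$, and we fix $b$ with $\bar b=0$ and $\|b\|=1$. We repeatedly use the fact that $\sum_k|s_k|\le1/2$ implies $\prod_k(1-s_k)\ge1/2$.

### 5.2 Scheduled and Causal Rules

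We first quantify the vulnerability of scheduled stepsizes that motivated [1]. The statement includes constant and diminishing stepsizes.

**[Proposition 1]** Consider (12) with $b^k=b$. For every fixed sequence $s_0,\dots,s_{T-1}$, there are disturbances $d^k\in\{0,1\}$, common to all agents, such that

$$\mathrm{OPT}_2\ge1,\qquad \|e\|_2\ge\frac{\sqrt\rho}{51}\,T^{1/4}\,\mathrm{OPT}_2 .$$

(Proof) Suppose that $d^k=1$ on a window of $j\ge1$ consecutive iterations, and $d^k=0$ elsewhere. Every stepsize sequence has $\xi_k=1$ at the start of the window, so $\mathrm{OPT}_2\ge1$.

Take $t_k=1$ in the window and $t_k=0$ elsewhere. Then $y^{k+1}=-b$ and $c_k\le2$ in the window, and afterwards $c_k$ decays as in (1). Hence $\mathrm{OPT}_2^2\le4j+1/\rho\le5j/\rho$.

Let $\ell=\lceil T^{1/4}\rceil$, and choose at least $T/(2\ell)$ disjoint windows of length $\ell$.

If one window has $\sum|s_k|\le1/2$, we place the disturbance on it. By (13), the error at its $i$-th iteration is at least $i/2$. Thus $\|e\|_2^2\ge\ell^3/12$, and the squared ratio is at least $\rho\sqrt T/60$.

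Otherwise, (14) gives $\sum e_k\ge1/8$ in every window, for any disturbance. By the Cauchy–Schwarz inequality, $\|e\|_2^2\ge T/(128\ell^2)\ge\sqrt T/512$. A disturbance with $j=1$ then gives a squared ratio of at least $\rho\sqrt T/2560$. $\square$

We call a rule *causal* if $s_k$ depends only on $P$, $T$, $x^0$, private randomness, and the functions and disturbances with indices at most $k$. Such a rule may use much more information than the supervisor of [1].

**[Theorem 2]** Let $T\ge2$, $1\le\theta\le T$ and $p\in[1,\infty]$. For every $P$ satisfying (1) and every causal rule, there is an instance of the form (12), with $G_k\in\{1,\theta\}$, on which $\mathbb E\|e\|_p>0$ and

$$\mathbb E\|e\|_p\ge\frac{\rho}{136}\,\Gamma_p\,\mathrm{OPT}_p .$$

(Proof) Put $K=1$ if $p\le2$, and $K=\lceil T/(2\theta)\rceil$ otherwise. Then $K\le T/\theta$ and $T-K\ge T/3$. Put $\varepsilon=\sqrt{\theta/(TK)}$, so that $\varepsilon K\le1$. Let $b^k=b$ for $k<K$ and $b^k=\theta b$ for $k\ge K$.

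We construct one instance for each $\tau\in\{0,\varepsilon\}$. Its comparator uses $t_k=\tau$ for $k<K$ and $t_k=0$ afterwards. The disturbances are $d^0=\varepsilon$, $d^K=-Py^K$, and zero otherwise.

The disturbance $d^K$ puts the comparator exactly at the optimum. Hence $c_k=0$ for $k\ge K$. For $k<K$, (13) and (15) give $c_k\le2\varepsilon/\rho$. Thus, in both instances,

$$\mathrm{OPT}_p\le2\varepsilon K^{1/p}/\rho. \tag{16}$$

Fix the randomness of the rule. The two instances agree before iteration $K$, so the rule reaches the same $x^K$ in both. The two values of $\bar d^K=-\varepsilon(1-\tau)^K$ differ by

$$\varepsilon\big(1-(1-\varepsilon)^K\big)\ge\frac{\varepsilon^2K}2=\frac{\theta}{2T}.$$

Hence $|\xi_K|\ge\theta/(4T)$ in at least one instance. Consider that instance.

If $\sum_{k\ge K}|s_k|\le1/2$, then (13) gives $e_k\ge\theta/(8T)$ for all $k\ge K$, so $\|e\|_1\ge\theta/24$. Otherwise, (14) gives $\|e\|_1\ge\theta/8$.

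Averaging over the randomness, we find that one of the two instances satisfies $\mathbb E\|e\|_1\ge\theta/48$. By Hölder's inequality and (16),

$$\mathbb E\|e\|_p\ge\frac{\theta\,T^{1/p-1}}{48}\ge\frac\rho{96}\,\theta^{1/2}\Big(\frac KT\Big)^{1/2-1/p}\mathrm{OPT}_p .$$

For $p\le2$, we substitute $K=1$. For $p>2$, we use $K\ge T/(2\theta)$ and $96\sqrt2\le136$. $\square$

For a fixed network and fixed $\sigma,\Lambda,\alpha$, Theorems 1 and 2 match in $T$ and $\theta$ whenever $\theta\le T$. In particular, for fixed objective functions, a ratio bounded independently of $T$ is achievable exactly when $p\ge2$.

### 5.3 Necessity of the Agreement Degree

A rule is *memoryless* if $s_k=\phi(g^k)$ for some real-valued function $\phi$. We impose no regularity on $\phi$.

**[Theorem 3]** Let $1\le p<\infty$ and $C\ge1$. Suppose that a memoryless rule satisfies $\|e\|_p\le C\,\mathrm{OPT}_p$ on all instances (12) with $b^k$ independent of $k$. Then

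$$\frac{\rho}{6C^2}\,\beta(g)\le|\phi(g)|\le2C\,\beta(g)\qquad\text{for every }g\ne0 .$$

Moreover, if $1-\rho$ is an eigenvalue of $P$, then $C\ge(1-\rho)/\rho$.

(Proof) Fix $g\ne0$, and write $s=\phi(g)$ and $\beta=\beta(g)$. Take $b^k=g^\perp$, $x^0=\bar g$ and $d^0=0$. Then $g^0=g$.

For $T=1$, the comparator $t_0=0$ has error $\|\bar g\|$. Hence $|s|\|g\|\le2e_0\le2C\|\bar g\|$, which is the upper bound.

For the lower bound, assume $\beta>0$ and take $d^k=sPg$ for $k\ge1$. This disturbance undoes each step of the rule. Thus $\hat x^k=\bar g$ and $e_k\ge\|\bar g\|$ for all $k$.

Take the constant comparator $t=\rho\beta/(2C)$. By (13), the average of $\hat y^k$ converges to $s\bar g/t$. Together with (15), this gives

$$\limsup_{k\to\infty}c_k\le\frac{|s|\|\bar g\|}{t}+\frac{(t+|s|)\|g\|}{\rho}.$$

Letting $T\to\infty$ in the hypothesis, we have $\|\bar g\|\le C\limsup_kc_k$. Division by $\|g\|$ yields

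$$\beta\le\frac{2C^2|s|}{\rho}+\frac\beta2+\frac{C|s|}\rho ,$$

and hence $|s|\ge\rho\beta/(6C^2)$.

For the last assertion, choose $b$ with $Pb=(1-\rho)b$, $\bar b=0$ and $\|b\|=1$. Take $b^k=b$, $x^0=d^0=0$ and $d^k=(1-\rho)b$ for $k\ge1$. The comparator $t_k\equiv1$ has $\hat y^k=0$ and $c_k=1$.

For the rule, (13) gives $\bar g^k=0$ for all $k$. The upper bound on $|\phi|$ then implies $s_kg^k=0$. Hence $\hat x^k\to(1-\rho)b/\rho$, and letting $T\to\infty$ proves the claim. $\square$

Theorem 3 excludes, for example, the rules $\alpha\beta(g)^a$ with $a\ne1$ and $\alpha\min\{1,\|\bar g\|\}$. On the fixed test problems, Theorem 1 with $\underline\alpha=\alpha=\rho/5$ gives a ratio $O(1/\rho)$ for $p\ge2$. For finite $p\ge2$, this order is therefore optimal among memoryless rules whenever $1-\rho\ge1/2$ is an eigenvalue of $P$.

Finally, the factor $\sqrt\kappa/(\alpha\sigma)$ in Theorem 1 cannot be improved in general, apart from the numerical constant.

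**[Proposition 2]** Let $P$ be the exact averaging matrix, let $\Lambda=n\sigma$, and let $s_k=\alpha\beta(g^k)$ satisfy (3) with $\rho=1$. There are fixed functions and disturbances such that, for every $p\in[1,\infty]$,

$$\liminf_{T\to\infty}\frac{\|e\|_p}{\mathrm{OPT}_p}\ge\frac{\sqrt\kappa}{3\alpha\sigma}.$$

(Proof) Let $m=1$, $x^0=0$ and $d^k\equiv1$. Define the functions by

$$f_i'(x)=\sigma\min\{x,1\}\quad(i\ge2),\qquad f_1'(x)=\sigma\min\{x,1\}+n\sigma\max\{x-1,0\}.$$

Then $f'(x)=\sigma x$ and $\kappa=n$. The comparator $t_k\equiv1/\sigma$ has $c_k=1$.

Under the rule, $\hat x^k$ is a consensus state $\xi_k$, with $\xi_0=1$ and

$$\xi_{k+1}=(1-\alpha\sigma\beta(g^k))\xi_k+1 .$$

Since $\alpha\sigma\le1/5$, we have $\xi_k\ge9/5$ for $k\ge1$. Moreover, $\|g^k\|\ge\sqrt n\,\sigma(\xi_k-1)$, so $\beta(g^k)\le3/\sqrt n$ for $k\ge1$. Consequently, $\liminf_k\xi_k\ge\sqrt n/(3\alpha\sigma)$, and the claim follows from $e_k\ge\xi_k$. $\square$

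## 6. Concluding Remarks

We have compared the supervisory stepsize rule of [1] with the best stepsizes in hindsight. For fixed objective functions and a scale factor satisfying (3), knowledge of all future disturbances improves the $\ell_p$ error, $p\ge2$, by at most a constant factor. For $p<2$ or varying heterogeneity, the additional loss has the smallest order possible for a causal rule when $\theta\le T$. Among memoryless rules, a bounded ratio for a finite $p$ forces the stepsize to have the magnitude of the agreement degree.

The scale factor still requires bounds on $\sigma$, $\Lambda$ and $\rho$, and we have not optimized the numerical constants. It remains open whether rules with memory can improve the dependence on $\rho$ and $\kappa$. Delayed broadcasts and constrained problems are also left for future study.
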